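# Minimum-Rank Consensus Design with Arbitrary Coupling Strength for Linear Multi-Agent Systems with Integrator Chains or Generic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the rank of a static consensus gain can be if a linear Multi-Agent System (MAS) on a fixed graph with a spanning tree must reach consensus for every positive coupling strength. Agents are stabilizable and have no pole in the open right half plane, as is necessary. First, we bound the rank from below. If the Laplacian matrix has a non-real eigenvalue, the bound is the largest algebraic multiplicity of a pole on the imaginary axis. Otherwise it is the larger of half that number, rounded up, and the largest geometric multiplicity of such a pole. Next, assuming that the non-zero imaginary poles are semisimple, we prove that a Riccati gain attains the first bound for every input matrix whose rank is at least that bound. This gain depends on the graph only through a bound on its size, and not at all if the origin is the only imaginary pole. Moreover, for arbitrary Jordan structure, each bound is attained by a graph-independent gain for almost every input matrix with enough columns. Lastly, examples illustrate the results and show that the restrictions on semisimplicity and genericity cannot simply be removed.

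## I. Introduction

Consensus is a basic task in the cooperative control of multi-agent systems (MASs): agents that exchange information only with their neighbors must come to an agreement [2], [3]. For identical linear agents, the usual controller multiplies the relative states by a gain matrix and a scalar coupling strength. Standard designs require this strength to exceed a threshold determined by the Laplacian spectrum [4], [5], which no individual agent knows.

Tuna [6] asked which agents admit one static gain that works without any such threshold. He showed that neutrally stable agents do, and that so do agents without exponentially growing modes under full-state coupling. He also gave an agent with a Jordan block for which no such gain exists. Dynamic controllers that exchange their own states were studied in [7]. For dynamic controllers without this exchange, [8] gave sufficient conditions that are also necessary for single-input single-output agents. The failure of fixed gains for higher-order integrators on growing graphs was analyzed in [9].

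On the other hand, Nguyen [1], [10] treated an arbitrarily small coupling strength together with a second objective, namely a gain of low rank. In [1], heterogeneous nonlinear agents are given a common linear model with one simple pole at the origin and all other poles stable. A rank-1 Riccati gain then yields consensus for every positive coupling strength. This leads to the question of the current article: *what is the minimum rank when the pole at the origin, or another imaginary pole, is repeated?* Repeated poles are needed as soon as the agents should agree on a ramp rather than on a constant.

Our contributions are as follows. Let $\alpha_\lambda$ and $\gamma_\lambda$ be the algebraic and geometric multiplicities of an imaginary pole $\lambda$.

First, the rank is at least $\max_\lambda\alpha_\lambda$ on any graph with a non-real Laplacian eigenvalue, and at least $\max_\lambda\max\{\gamma_\lambda,\lceil\alpha_\lambda/2\rceil\}$ on any other graph (Theorem 1).

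Second, consider stabilizable agents without poles in the open right half plane whose non-zero imaginary poles are semisimple. For these, the first bound is attained whenever there are that many independent inputs (Theorem 2). It does not matter where the inputs act. Even an input that only drives a stable lag, disconnected from the integrators, counts toward the total.

Third, with no restriction on the Jordan structure, both bounds are attained for almost every input matrix with enough columns (Theorem 3).

The lower bound uses a standard argument on stable perturbations of a multiple eigenvalue, see [11]. The main work lies in the two converses, which to the best of our knowledge are new. They use several classical ideas: closing loops successively at separated gain levels [12], [13], assigning zeros through the choice of outputs [14], and inverse optimality at high gain [15]. These ideas alone do not suffice, since the characteristic polynomial must satisfy exact equations as the coupling strength tends to zero. We solve those equations by tracking the Jordan structure from one loop to the next.

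## II. Preliminaries

### A. Notations and Symbols

$\overline{\mathbb C}_+$ is the closed right half plane, $t_+=\max\{t,0\}$, and $\operatorname{ord}_\lambda f$ is the order of $f$ at $\lambda$, which is negative at a pole. Non-zero constants count as Hurwitz polynomials. Real vector spaces are complexified when a non-real eigenvalue is considered.

Let $F$ be a linear map and $b$ a vector. We write $\langle b\rangle=\operatorname{span}\{b,Fb,F^2b,\dots\}$. If $\delta$ is the minimal polynomial of $b$, then $c(sI-F)^{-1}b$ depends only on the restriction of the row $c$ to $\langle b\rangle$, and it ranges over all $\psi/\delta$ with $\deg\psi<\deg\delta$.

We call $b$ *maximal at* $\lambda$ if $\operatorname{ord}_\lambda\delta$ is the size of the largest Jordan block of $F$ at $\lambda$. This is automatic if $\lambda$ is not an eigenvalue. If $\lambda$ is an eigenvalue, a maximal $b$ lies outside $\operatorname{im}(F-\lambda I)$, and its component in the generalized eigenspace generates the first block of some Jordan decomposition.

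### B. Graph Theory

The communication structure is a fixed directed graph $\mathcal G$ on $N\ge2$ vertices with weights $a_{ij}\ge0$ and Laplacian matrix $\mathcal L$. *All graphs are assumed to have a spanning tree.* We say that $\mathcal G$ is of *real type* if all eigenvalues of $\mathcal L$ are real, as for undirected graphs, and of *complex type* otherwise.

**Lemma 1** ([3], [16]). *Zero is a simple eigenvalue of $\mathcal L$, and every other eigenvalue $\kappa$ satisfies $|\arg\kappa|\le\pi/2-\pi/N$.*

### C. Consensus of Linear MASs

Consider the agents and the protocol
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=-\mu K\sum_{j}a_{ij}(x_i-x_j),\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $K\in\mathbb R^{m\times n}$, and $\mu>0$. Consensus means that $x_i-x_j\to0$ for all $i,j$ and all initial states.

**Lemma 2** ([4], [5]). *The MAS (1) reaches consensus if and only if $A-\mu\kappa BK$ is Hurwitz for every non-zero eigenvalue $\kappa$ of $\mathcal L$.*

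Borrowing a term from [1], we call $K$ *non-conservative* for $\mathcal G$ if (1) reaches consensus for every $\mu>0$. The following assumption will turn out to be necessary.

- **A1:** $(A,B)$ is stabilizable, and no eigenvalue of $A$ has positive real part.

Let $\Sigma$ be the set of eigenvalues of $A$ on the imaginary axis. For $\lambda\in\mathbb C$, let $n_1(\lambda)\ge n_2(\lambda)\ge\cdots$ be the Jordan block sizes of $A$ at $\lambda$, padded with zeros. Their sum is $\alpha_\lambda$, and $\gamma_\lambda$ of them are positive. Define
$$\rho_{\mathbb C}=\max_{\lambda\in\Sigma}\alpha_\lambda,\qquad \rho_{\mathbb R}=\max_{\lambda\in\Sigma}\max\{\gamma_\lambda,\lceil\alpha_\lambda/2\rceil\},$$
where an empty maximum is $0$.

## III. Lower Bound on the Rank of Non-Conservative Gains

**Theorem 1.** *Suppose that (1) reaches consensus on $\mathcal G$ for a sequence of coupling strengths tending to zero. Then A1 holds and $\operatorname{rank}(BK)\ge\rho_{\mathbb R}$. If $\mathcal G$ is of complex type, then $\operatorname{rank}(BK)\ge\rho_{\mathbb C}$.*

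*Proof.* A1 follows from Lemma 2, the Hautus test, and continuity of eigenvalues. Fix $\lambda\in\Sigma$. Since $\lambda I-A+gBK$ is invertible for some $g$, we have $\operatorname{rank}(BK)\ge\gamma_\lambda$.

For small $g\in\mathbb C$, the $\alpha_\lambda$ eigenvalues of $A-gBK$ near $\lambda$ are branches of Puiseux series [17, Ch. II], none of which is constant. Let $\lambda+cg^\beta+\cdots$ be one of them, where $c\ne0$ and $\beta>0$ has denominator $d$ in lowest terms. Let $\kappa$ be a non-zero eigenvalue of $\mathcal L$. Continuation around $g=0$ shows that $A-\mu\kappa BK$ has eigenvalues
$$\lambda+\mu^\beta\big(\zeta c\kappa^\beta+o(1)\big)\quad\text{for all }\zeta\text{ with }\zeta^d=1.$$
Hence all the numbers $\zeta c\kappa^\beta$ lie in the closed left half plane. This forces $d\le2$, so either $\beta=1/2$ or $\beta\ge1$.

If $\beta=1/2$, then $c^2\kappa$ is real and negative for every such $\kappa$. Comparing $\kappa$ with $\bar\kappa$ shows that $\mathcal G$ is of real type.

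The order of $\det(\lambda I-A+gBK)$ at $g=0$ is the sum of the $\alpha_\lambda$ exponents $\beta$. Therefore
$$\operatorname{ord}_{g=0}\det(\lambda I-A+gBK)\ge\begin{cases}\alpha_\lambda/2&\text{for real type},\\ \alpha_\lambda&\text{for complex type}.\end{cases}\tag{2}$$
This determinant is a non-zero polynomial in $g$ of degree at most $\operatorname{rank}(BK)$, which completes the proof. ∎

**Remark 1.** Proposition 1 of [1] states that every Riccati gain is non-conservative if $(A,B)$ is controllable and $A$ has real non-positive spectrum. This does not hold in that generality. By Theorem 1, a single-input triple integrator has no non-conservative gain on any graph. The rank-1 design of [1] for a simple pole at the origin on a fixed graph is unaffected. Corollary 1 below gives a corrected statement.

## IV. Root Locus Assignment by Successive Reductions

In this section, we develop a method for shaping $\det(sI-A+gBK)$ as a polynomial in both $s$ and $g$.

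### A. Reduction of the Agent Model

Let $F$ act on a real space $X$, and let $cb=1$. Identify $X'=X/\mathbb Rb$ with $\ker c$. The *reduction* $F'$ of $F$ by $(b,c)$ sends $x\in\ker c$ to the class of $Fx$. In a basis formed by $b$ and a basis of $\ker c$, it is obtained by deleting the first row and column of $F$. Cramer's rule gives
$$\det(sI-F')=c(sI-F)^{-1}b\,\det(sI-F).\tag{3}$$

**Lemma 3.** *Let $b$ be maximal at $\lambda$, and let $\nu_1\ge\nu_2\ge\cdots$ be the Jordan block sizes of $F$ at $\lambda$.*

*(i) If $\nu_2>0$, fix a Jordan decomposition at $\lambda$ whose first block is generated by the component of $b$. Let $v\notin\langle b\rangle$ be the eigenvector of its second block, and assume $cv\ne0$. If $\nu_2=0$, no assumption is needed. Then the block sizes of $F'$ at $\lambda$ are $\nu',\nu_3,\nu_4,\dots$ for some $\nu'\ge\nu_2$.*

*(ii) Let $\mathcal B\ni b$ be a subspace with $(F-\lambda I)X+\mathcal B=X$. Then $\mathcal E_\lambda=\{x:(F-\lambda I)x\in\mathcal B\}$ has the same dimension as $\mathcal B$. If $c$ does not vanish on $\mathcal E_\lambda$, then $(F'-\lambda I)X'+\mathcal B/\mathbb Rb=X'$.*

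*Proof.* (i) Write the generalized eigenspace as $Z_1\oplus Z_2\oplus Z_3$, where $Z_1$ and $Z_2$ are the first two blocks. Let $Y$ be the unobservable subspace of $(c,F)$ restricted to $Z_2\oplus Z_3$. Since $(F-\lambda I)^{\nu_2}$ vanishes on that space, $Y$ has codimension at most $\nu_2$ in it. Also $Y\cap Z_2=0$, because $cv\neq0$ when $Z_2\ne0$. Thus $Y$ is an invariant complement of $Z_2$ in $Z_2\oplus Z_3$, with block sizes $\nu_3,\nu_4,\dots$.

Let $U$ be the sum of $Z_1$, $Z_2$, and the other generalized eigenspaces. Then $X=U\oplus Y$, $b\in U$, and $cY=0$. Hence $F'$ is the direct sum of $F|_Y$ and the reduction of $F|_U$.

An eigenvector of the latter at $\lambda$ is a vector $x\in U\cap\ker c$ with $(F-\lambda I)x\in\mathbb Cb$. If $\nu_1=0$, the last condition defines a line. If $\nu_1>0$, it forces $(F-\lambda I)x=0$, which in $U$ defines either a line or a plane containing $v$. In every case the intersection with $\ker c$ has dimension at most one, so there is at most one block. By (3), its size is
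$$\nu'=\nu_1+\nu_2+\operatorname{ord}_\lambda c(sI-F)^{-1}b\ge\nu_2.$$

(ii) The space $\mathcal E_\lambda$ is the kernel of the surjection $X\to X/\mathcal B$ induced by $F-\lambda I$, which gives its dimension. If $c\mathcal E_\lambda\ne0$, then $X=\ker c+\mathcal E_\lambda$. Hence $(F-\lambda I)\ker c+\mathcal B=X$, and the claim follows modulo $b$. ∎

We now iterate this operation. A *chain* of length $r$ consists of vectors $b_1,\dots,b_r\in\mathbb R^n$ and rows $c_1,\dots,c_r$ with $c_kb_k=1$ and $c_kb_j=0$ for $j<k$. Put $A_0=A$, and let $A_k$ be the reduction of $A_{k-1}$ by $(b_k,c_k)$. It acts on $X_k=\mathbb R^n/\operatorname{span}\{b_1,\dots,b_k\}$. Denote
$$\pi_k=\det(sI-A_k),\qquad \ell_k=\frac{\pi_k}{\pi_{k-1}}=c_k(sI-A_{k-1})^{-1}b_k,$$
and let $\delta_k$ be the minimal polynomial of $b_k$ under $A_{k-1}$. Step $k$ is *regular at* $\lambda$ if $b_k$ is maximal at $\lambda$ for $A_{k-1}$ and $c_k$ satisfies the assumption of Lemma 3(i).

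Let $\Delta_k$ be the monic greatest common divisor of the minors of order $n-k$ of $sI-A$. By the Smith form, $\operatorname{ord}_\lambda\Delta_k=\sum_{j>k}n_j(\lambda)$. If steps $1,\dots,k-1$ are regular at $\lambda$, Lemma 3(i) shows that the blocks of $A_{k-1}$ after the largest have sizes $n_{k+1}(\lambda),n_{k+2}(\lambda),\dots$. If moreover $b_k$ is maximal at $\lambda$, then
$$\operatorname{ord}_\lambda(\pi_{k-1}/\delta_k)=\operatorname{ord}_\lambda\Delta_k.\tag{4}$$

### B. Recovery of a Static Gain

Let $\mathcal P_k$ be the space of real multiples of $\Delta_k$ of degree at most $n-k$. Given a chain, put $\hat B=[b_1\ \cdots\ b_r]$. For $C\in\mathbb R^{r\times n}$ and $\epsilon>0$, define $H$ and polynomials $p_k$ by
$$H=\hat B\operatorname{diag}(1,\epsilon,\dots,\epsilon^{r-1})C,\qquad \det(sI-A+gH)=\sum_{k=0}^r\epsilon^{k(k-1)/2}g^kp_k(s).\tag{5}$$

**Lemma 4.** *(i) Suppose all steps are regular at every $\lambda\in\Sigma$. Then $C=C(\epsilon)$ can be chosen for small $\epsilon$ so that, for $k=1,\dots,r$, we have $\deg p_k\le n-k$, $p_k\to\pi_k$ as $\epsilon\to0$, and $(p_k-\pi_k)/\pi_{k-1}$ has no pole in $\Sigma$.*

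*(ii) Suppose all steps are regular at every $\lambda\in\mathbb C$. Let $t_k^\epsilon\in\mathcal P_k$ depend polynomially on $\epsilon$, with $t_k^0=\pi_k$. Then $C=C(\epsilon)$ can be chosen for small $\epsilon$ so that $p_k=t_k^\epsilon$ for $k=1,\dots,r$.*

*Proof.* For $S\subset\{1,\dots,r\}$, let $\hat B_S$ and $C_S$ consist of the columns and rows indexed by $S$, and put
$$D_S=\det\begin{bmatrix}sI-A&\hat B_S\\-C_S&0\end{bmatrix}=\pi_0\det\big(C_S(sI-A)^{-1}\hat B_S\big).$$
Expansion in principal minors gives
$$p_k=\sum_{|S|=k}\epsilon^{\,\sum_{j\in S}j-k(k+1)/2}D_S.$$
By Laplace expansion, each $D_S$ in this sum is a constant linear combination of minors of order $n-k$ of $sI-A$. So $p_k\in\mathcal P_k$, and $p_k$ is polynomial in $(C,\epsilon)$. At $\epsilon=0$ it equals $D_{\{1,\dots,k\}}$, which depends only on the first $k$ rows of $C$ and is linear in the $k$th.

Let these rows be $c_1,\dots,c_{k-1},c$, where $c$ annihilates $b_1,\dots,b_{k-1}$. In a basis adapted to $(b_1,c_1)$, the column $b_1$ and the row $c_1$ are unit vectors. Expanding along them gives the corresponding determinant for $A_1$. Repeating this, we obtain
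$$D_{\{1,\dots,k\}}=\pi_{k-1}\,c(sI-A_{k-1})^{-1}b_k.$$
Consequently, at $\epsilon=0$ and the matrix $C$ with rows $c_1,\dots,c_r$, we have $p_k=\pi_k$. At this point the derivative of $C\mapsto(p_1,\dots,p_r)$ is block triangular, and the image of its $k$th diagonal block contains
$$\mathcal T_k=\{\pi_{k-1}\psi/\delta_k:\deg\psi<\deg\delta_k\}\subset\mathcal P_k.$$

In case (ii), (4) gives $\mathcal T_k=\mathcal P_k$. The derivative is therefore onto $\prod_k\mathcal P_k$, and the implicit function theorem proves the claim.

In case (i), let $\mathcal W_k$ consist of those $p\in\mathcal P_k$ for which $p/\pi_{k-1}$ has no pole in $\Sigma$. For any $p\in\mathcal P_k$, (4) shows that the pole of $p/\pi_{k-1}$ at $\lambda\in\Sigma$ has order at most $\operatorname{ord}_\lambda\delta_k$. The sum of the principal parts at these poles is thus a real, strictly proper function $\psi/\delta_k$. Hence $\mathcal P_k=\mathcal T_k+\mathcal W_k$. The derivative is onto $\prod_k\mathcal P_k/\mathcal W_k$, and the implicit function theorem solves $p_k\equiv\pi_k\pmod{\mathcal W_k}$. ∎

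## V. Consensus of MASs with Integrator Chains

In this section, the Jordan structure at the origin is arbitrary. We employ one of the following assumptions, of which the second is the stronger.

- **A2:** Every non-zero $\lambda\in\Sigma$ is semisimple.
- **A3:** $\Sigma\subset\{0\}$.

Two cases are treated together.

- Case (a): A2 holds, $N\ge2$ is fixed, and $\Gamma=\{g\ne0:|\arg g|\le\pi/2-\pi/N\}$.
- Case (b): A3 holds, and $\Gamma=\{g:\operatorname{Re}g>0\}$.

### A. Scalar Loops

Let $q$ be a real monic polynomial whose roots are simple and imaginary, and let $\sigma$ be a real monic Hurwitz polynomial, with $\deg(q\sigma)\ge1$. In case (b) we require $q\in\{1,s\}$ and $\sigma\ne1$. We call $\ell=\psi/(q\sigma)$ *admissible* if $\psi$ is a real Hurwitz polynomial of degree $\deg(q\sigma)-1$ with positive leading coefficient, and
$$\begin{aligned}\sup_{s\in\overline{\mathbb C}_+,\ q(s)\ne0}|\arg\ell(s)|&<\frac\pi2+\frac\pi N&&\text{in case (a)},\\ \inf_{\omega\in\mathbb R\setminus\{0\}}(1+\omega^2)\operatorname{Re}\ell(\mathrm i\omega)&>0&&\text{in case (b)}.\end{aligned}\tag{6}$$

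**Lemma 5.** *(i) Let $\ell$ be admissible, and let $\Omega$ be a conjugation-symmetric neighborhood of $\overline{\mathbb C}_+\cup\{\infty\}$ in the Riemann sphere. Let $f$ be analytic on $\Omega$ with $f(\bar s)=\overline{f(s)}$. If $\sup_\Omega|f-1|$ is small enough, then $\ell f$ satisfies (6), and $q(1+g\ell f)$ has no zero in $\overline{\mathbb C}_+$ for any $g\in\Gamma$.*

*(ii) The admissible numerators $\psi$ form a non-empty open cone.*

*Proof.* (i) At a root of $q$, the function $q(1+g\ell f)$ equals $g\psi f/\sigma\ne0$. In case (a), the strict inequality (6) persists when $f$ is near $1$. At the other points of $\overline{\mathbb C}_+$ we then have $|\arg g|+|\arg(\ell f)|<\pi$, so $g\ell f\ne-1$.

In case (b), $\phi=s\ell(f-1)$ is analytic near $\overline{\mathbb C}_+\cup\{\infty\}$ and real at $0$ and $\infty$. Cauchy's estimates at these two points, and boundedness between them, give
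$$|\operatorname{Im}\phi(\mathrm i\omega)|\le M\sup_\Omega|f-1|\,\frac{|\omega|}{1+\omega^2},$$
with $M$ independent of $f$. Since $\operatorname{Re}(\ell f-\ell)(\mathrm i\omega)=\operatorname{Im}\phi(\mathrm i\omega)/\omega$, condition (6) persists. Moreover, $\ell f=a/s+\tilde\ell$, where $a\ge0$ and $\tilde\ell$ is analytic on $\overline{\mathbb C}_+\cup\{\infty\}$. The minimum principle for $\operatorname{Re}\tilde\ell$ gives $\operatorname{Re}(\ell f)\ge0$ on $\overline{\mathbb C}_+$ away from the pole. As $\operatorname{Re}(1/g)>0$, again $g\ell f\ne-1$.

(ii) Openness follows from (i) with $f=\tilde\psi/\psi$, where $\tilde\psi$ is near $\psi$. If $\sigma\ne1$, take $\psi=(q\sigma)'$. Then $\ell$ is the sum of $1/(s-\zeta)$ over the roots $\zeta$ of $q\sigma$. It has positive real part on $\overline{\mathbb C}_+$ away from its poles, and it is admissible.

If $\sigma=1$, we are in case (a). The function $\ell_0=q'/q$ has non-negative real part on $\overline{\mathbb C}_+$. Its zeros $\zeta_j$ are simple and imaginary, and $\ell_0'(\zeta_j)>0$. Take $\psi(s)=q'(s+\eta)$ with $\eta>0$, so that
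$$\ell=\ell_0\prod_j\Big(1+\frac{\eta}{s-\zeta_j}\Big).$$
Fix disjoint discs about the $\zeta_j$ in which $|\arg(\ell_0/(s-\zeta_j))|<\pi/(2N)$. Outside them, the product tends uniformly to $1$ as $\eta\to0$. In the $j$th disc, $\ell$ is the product of $s+\eta-\zeta_j$, of $\ell_0/(s-\zeta_j)$, and of a factor tending uniformly to $1$. Thus (6) holds for small $\eta$. ∎

### B. Minimum-Rank Design

**Proposition 1.** *In either case (a) or (b), let $A$ have no eigenvalue with positive real part. Let $\mathcal B\subset\mathbb R^n$ have dimension $r\ge\rho_{\mathbb C}$ and satisfy $\operatorname{im}(A-\lambda I)+\mathcal B=\mathbb C^n$ for all $\lambda\in\Sigma$. Then there is a real matrix $H$ with $\operatorname{im}H\subset\mathcal B$ such that:*

*(i) $A-gH$ is Hurwitz for all $g\in\Gamma$;*

*(ii) $H|_{\mathcal B}$ has $r$ distinct positive eigenvalues, and the coefficient of $g^r$ in $\det(sI-A+gH)$ is Hurwitz.*

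*Proof.* If $r=0$, take $H=0$. Let $r\ge1$.

*Step 1: A simplification in case (b).* Suppose $0\ne v\in\ker A\cap\mathcal B$. Passing to $\mathbb R^n/\mathbb Rv$ preserves the hypotheses and lowers both $r$ and $\alpha_0$ by one. By induction on $r$, the quotient has a suitable matrix $\bar H$. In a basis beginning with $v$, take $H=\operatorname{diag}(a,\bar H)$, where $a>0$ is not an eigenvalue of $\bar H$. This multiplies the characteristic polynomial by $s+ag$, so (i) and (ii) hold. In case (b) we may therefore assume $\ker A\cap\mathcal B=0$.

*Step 2: Construction of a chain.* Put
$$w_k=\prod_{\lambda\in\Sigma}(s-\lambda)^{(\alpha_\lambda-k)_+},\qquad q_k=w_{k-1}/w_k.$$
Then $w_r=1$, each $q_k$ has simple roots, and $q_{k+1}$ divides $q_k$. We construct a chain with all $b_k\in\mathcal B$, all steps regular on $\Sigma$, and all $\ell_k$ admissible. Writing $\mathcal B_k$ for the image of $\mathcal B$ in $X_k$, we maintain three properties, which hold for $k=0$:

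1. $\pi_k=w_kh_k$ with $h_k$ Hurwitz.
2. $(A_k-\lambda I)X_k+\mathcal B_k=X_k$ for all $\lambda\in\Sigma$.
3. In case (b), $\ker A_k\cap\mathcal B_k=0$.

Assume them for $k-1$, where $k\le r$. By property 2, the components of $\mathcal B_{k-1}$ generate the generalized eigenspace at each $\lambda\in\Sigma$. So all vectors of $\mathcal B_{k-1}$ outside finitely many proper subspaces are maximal on $\Sigma$. Choose such a vector $b_k$, non-zero in $X_{k-1}$.

In case (b), we also choose $b_k$ outside the generalized null space of $A_{k-1}$. This is possible because that space has dimension at most $r-k+1=\dim\mathcal B_{k-1}$. If it contained $\mathcal B_{k-1}$, the two would be equal, contrary to property 3.

By A2, property 1, and (4), we have $\delta_k=q_k\sigma s^d$, where $\sigma$ is Hurwitz and
$$d\le(\alpha_0-k)_+<r-k+1=\dim\mathcal B_{k-1}.\tag{7}$$
In case (b), $\sigma\ne1$. The subspace $V=(q_k\sigma)(A_{k-1})\langle b_k\rangle$ has dimension $d$. A row $c$ annihilating $V$ gives $c(sI-A_{k-1})^{-1}b_k=\psi/(q_k\sigma)$, and every $\psi$ of degree less than $\deg(q_k\sigma)$ occurs. By Lemma 5(ii), the rows giving admissible functions form a non-empty open cone in $V^\perp$.

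By (7), none of the spaces $\mathcal E_\lambda$ of Lemma 3(ii) is contained in $V$. The vectors $v$ of Lemma 3(i) are not in $V$ either. Hence the assumptions of Lemma 3, for all $\lambda\in\Sigma$, exclude only finitely many proper subspaces of $V^\perp$. Choose $c_k$ in the cone and outside these subspaces, scaled so that $c_kb_k=1$.

Step $k$ is now regular on $\Sigma$, and property 2 follows from Lemma 3(ii). Property 1 holds with $h_k=\psi h_{k-1}/\sigma$. For property 3, note that $A_k$ is nonsingular if $A_{k-1}$ is. Otherwise, an element of $\ker A_k\cap\mathcal B_k$ is represented by some $x\in\ker c_k\cap\mathcal B_{k-1}$ with $A_{k-1}x\in\mathbb Rb_k$. Since $b_k\notin\operatorname{im}A_{k-1}$, we get $A_{k-1}x=0$, and so $x=0$.

*Step 3: Stability for all gains.* Take $H$ from (5) and Lemma 4(i). Then $w_k$ divides $p_k$. Let $\Omega$ be as in Lemma 5, with no root of any $h_k$ in its closure. The functions
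$$\theta_k=\frac{p_k}{\pi_k},\qquad \tau_k=\epsilon\frac{\ell_{k+1}}{\ell_k}=\epsilon\,\frac{q_k}{q_{k+1}}\,\frac{h_{k+1}h_{k-1}}{h_k^2}$$
are analytic on $\Omega$, including at $\infty$. As $\epsilon\to0$, we have $\theta_k\to1$ and $\tau_k\to0$ uniformly. We seek a factorization
$$\det(sI-A+gH)=h_0\prod_{k=1}^rq_k\big(1+g\epsilon^{k-1}\ell_kf_k\big).\tag{8}$$
Comparing coefficients of $g^k$ turns (8) into the equations
$$\theta_k=\sum_{j_1<\dots<j_k}\ \prod_{i=1}^k\big(\tau_i\tau_{i+1}\cdots\tau_{j_i-1}\big)f_{j_i},\qquad k=1,\dots,r,$$
where empty products equal $1$. At $\tau=0$ they read $\theta_k=f_1\cdots f_k$, and their Jacobian at $f=\mathbf 1$ is invertible. Hence $f$ is an analytic function of $(\theta,\tau)$ near $(\mathbf 1,0)$, with real Taylor coefficients.

We thus obtain conjugation-symmetric analytic functions $f_k$ on $\Omega$ that satisfy (8) and tend uniformly to $1$. Since $\Gamma$ is a cone, Lemma 5(i) applies to each factor of (8) for small $\epsilon$, which proves (i).

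Finally, divide (8) by $\pi_0$, put $g=\zeta s$, and let $s\to\infty$. Since $s\ell_k\to1$, we get
$$\det(I+\zeta H)=\prod_k\big(1+\zeta\epsilon^{k-1}f_k(\infty)\big).$$
So $H|_{\mathcal B}$ has the eigenvalues $\epsilon^{k-1}f_k(\infty)$, which are positive and distinct for small $\epsilon$. Also $p_r\to h_r$ with $\deg p_r\le\deg h_r$, so $p_r$ is Hurwitz. This proves (ii). ∎

The main result of this section follows.

**Theorem 2.** *Assume A1 and A2. On a graph of complex type, a non-conservative gain exists if and only if $\operatorname{rank}B\ge\rho_{\mathbb C}$, and then the minimum rank of such a gain is $\rho_{\mathbb C}$.*

*More precisely, let $N\ge2$ and $\rho_{\mathbb C}\le r\le\operatorname{rank}B$. There is a gain of rank $r$ that is non-conservative for all graphs with at most $N$ vertices, and under A3 for all graphs of all sizes. It can be taken as $K=RB^TP$, where*
$$PA+A^TP+Q-PBRB^TP=0,\tag{9}$$
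*with $P\succ0$, $Q\succ0$, and $R\succeq0$. If $r=\operatorname{rank}B$, one can take $R\succ0$.*

*Proof.* Necessity is Theorem 1. Since $r\ge\gamma_\lambda$ for all $\lambda\in\Sigma$, a generic $r$-dimensional subspace $\mathcal B\subset\operatorname{im}B$ satisfies the hypothesis of Proposition 1. Let $H$ be the resulting matrix.

By Proposition 1(ii), there are real state coordinates in which $H=\operatorname{diag}(\Lambda,0)$, where $\Lambda$ is a positive diagonal $r\times r$ matrix. The form of (9) is preserved by a change of coordinates. Partition $A$ accordingly. The coefficient of $g^r$ in $\det(sI-A+gH)$ is $\det\Lambda\,\det(sI-A_{22})$, so $A_{22}$ is Hurwitz.

Choose $P_2\succ0$ with $P_2A_{22}+A_{22}^TP_2=-I$, and $W$ with $BW=[I_r\ \ 0]^T$. For $\vartheta>0$, put
$$P=\operatorname{diag}(I_r,P_2),\qquad R=\vartheta W\Lambda W^T,\qquad Q=\vartheta H-PA-A^TP.$$
Then (9) holds. The lower right block of $Q$ is $I$, so $Q\succ0$ for large $\vartheta$ by a Schur complement. The gain $K=RB^TP$ has rank $r$ and satisfies $BK=\vartheta H$. It is non-conservative as claimed by Lemmas 1 and 2.

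If $r=\operatorname{rank}B$, adding the orthogonal projector onto $\ker B$ to $R$ makes it positive definite and changes neither $K$ nor (9). ∎

**Corollary 1.** *Let $(A,B)$ be controllable, and let $A$ have real non-positive spectrum. There exist weights $Q\succ0$ and $R\succ0$ whose Riccati gain is non-conservative for all graphs if and only if $\operatorname{rank}B\ge\alpha_0$.*

**Remark 2.** The local controllers of [1] give heterogeneous nonlinear agents a common single-input linear model. For agreement on polynomial trajectories of degree less than $d$, one would give this model $d$ poles at the origin and keep the others stable. By Theorem 1, no static cooperative input is then non-conservative on a graph of complex type when $d\ge2$. By Theorem 2, it suffices to append $d-1$ stable first-order filters, each with its own input, and to include their states in the exchanged information. The resulting cooperative gain has the minimum rank $d$.

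## VI. Consensus of General Linear MASs with Generic Inputs

We next allow arbitrary Jordan blocks on the whole imaginary axis and treat both types of graphs. The design splits the root locus exactly into scalar root loci.

**Theorem 3.** *Let $A$ have no eigenvalue with positive real part. For Lebesgue-almost every $B\in\mathbb R^{n\times m}$, the following hold.*

*(i) If $m\ge\rho_{\mathbb C}$, one gain of rank $\rho_{\mathbb C}$ is non-conservative for all graphs.*

*(ii) If $m\ge\rho_{\mathbb R}$, one gain of rank $\rho_{\mathbb R}$ is non-conservative for all graphs of real type.*

*Proof.* If $\Sigma$ is empty, take $K=0$. Otherwise, by letting $K$ vanish on the stable invariant subspace, we may assume that all eigenvalues of $A$ lie in $\Sigma$.

In case (i), put $\rho_\lambda=\alpha_\lambda$ and $\Gamma=\{\operatorname{Re}g>0\}$. In case (ii), put $\rho_\lambda=\max\{\gamma_\lambda,\lceil\alpha_\lambda/2\rceil\}$ and $\Gamma=(0,\infty)$. Let $r=\max_\lambda\rho_\lambda$. We use only the first $r$ columns $b_1,\dots,b_r$ of $B$.

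*Step 1: The target polynomial.* For $k=1,\dots,r$, define the real monic polynomials
$$q_k=\prod_{\rho_\lambda\ge k}(s-\lambda),\quad \tilde q_k=\prod_{\alpha_\lambda-\rho_\lambda\ge k}(s-\lambda),\quad d_k=q_k\tilde q_k,\quad z_k=\frac{q_k'(\tilde q_k+\tilde q_k')}{\deg q_k}.$$
Then $\deg z_k=\deg d_k-1$. Since $0\le\alpha_\lambda-\rho_\lambda\le\rho_\lambda$, we also have $d_1\cdots d_r=\pi_0$.

Each polynomial $d_k+gz_k$ with $g\in\Gamma$ is Hurwitz. Indeed, on $\overline{\mathbb C}_+$ and away from their poles, $\operatorname{Re}(q_k'/q_k)\ge0$ and $\operatorname{Re}(1+\tilde q_k'/\tilde q_k)\ge1$. So $z_k/d_k$ is never real and negative there. In case (i), where $\tilde q_k=1$, it has non-negative real part. At a root of $d_k$, neither $q_k'$ nor $\tilde q_k+\tilde q_k'$ vanishes.

Define $t_k^\epsilon$ by
$$\prod_{k=1}^r\big(d_k+\epsilon^{k-1}gz_k\big)=\sum_{k=0}^r\epsilon^{k(k-1)/2}g^kt_k^\epsilon.\tag{10}$$
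Then $t_k^\epsilon$ is polynomial in $\epsilon$ and has degree at most $n-k$ in $s$. Moreover, $t_k^0=z_1\cdots z_kd_{k+1}\cdots d_r$ is monic of degree $n-k$.

We claim that $t_k^\epsilon\in\mathcal P_k$. The order at $\lambda$ of a product of any $k$ of the $d_j$ is at most
$$\min\{\alpha_\lambda,\ 2k,\ k+\alpha_\lambda-\rho_\lambda\}\le n_1(\lambda)+\dots+n_k(\lambda).$$
To check this inequality, note that the right side equals $\alpha_\lambda$ if $n_k(\lambda)=0$ and is at least $2k$ if $n_k(\lambda)\ge2$. If $n_k(\lambda)=1$, it equals $k+\alpha_\lambda-\gamma_\lambda$, and $\gamma_\lambda\le\rho_\lambda$. Hence $\Delta_k$ divides the product of the remaining $r-k$ polynomials $d_j$, which proves the claim.

*Step 2: Construction of a chain.* Suppose $k-1$ steps have been made, regular at every $\lambda\in\mathbb C$, with $\pi_j=t_j^0$ for $j<k$. Almost every $b_k$ is maximal at every $\lambda$ for $A_{k-1}$. For such $b_k$, (4) gives $\pi_{k-1}/\delta_k=\Delta_k$. Therefore $t_k^0/\pi_{k-1}=\psi/\delta_k$ with $\psi$ monic of degree $\deg\delta_k-1$.

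Define $c_k$ on $\langle b_k\rangle$ by $\ell_k=\psi/\delta_k$. Then $c_kb_k=1$ and $\pi_k=t_k^0$. The finitely many vectors $v$ of Lemma 3(i) lie outside $\langle b_k\rangle$, so $c_k$ extends to a real row on $X_{k-1}$ that annihilates none of them. Step $k$ is then regular everywhere.

After $r$ steps, Lemma 4(ii) gives $H=BK$ with $\operatorname{rank}K\le r$ for which $\det(sI-A+gH)$ equals (10). Thus $A-gBK$ is Hurwitz for all $g\in\Gamma$.

The set of $(b_1,\dots,b_r)$ admitting no such gain is semialgebraic by the Tarski–Seidenberg theorem, and hence measurable. The construction succeeds for almost every $b_1$, then for almost every $b_2$, and so on. By Fubini's theorem the set has measure zero. Lemmas 1 and 2 give consensus, and Theorem 1 shows that $\operatorname{rank}K=r$. ∎

## VII. Numerical Examples

### A. Inputs That Do Not Reach the Integrators

Consider a triple integrator together with two unrelated lags, where subscripts now denote state and input components:
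$$\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=u_1,\quad\dot x_4=-x_4+u_2,\quad\dot x_5=-2x_5+u_3.$$
Here $\rho_{\mathbb C}=3$ and $\rho_{\mathbb R}=2$. Neither sufficient condition of [6] applies, and by Theorem 1 no gain using only $u_1$ is non-conservative. Take
$$K_3=\begin{bmatrix}0&0&3&0&1\\2&3&1&0&0\\0&-6&-3&1&0\end{bmatrix},\qquad K_2=\begin{bmatrix}0&1&2&1&0\\-1&-2&-1&0&0\\0&0&0&0&0\end{bmatrix}.$$
Direct computation gives
$$\begin{aligned}\det(sI-A+gBK_3)&=(s+1)(s+2)(s+g)^3,\\ \det(sI-A+gBK_2)&=(s+1)(s+2)(s+g)(s^2+gs+g).\end{aligned}$$
So the rank-3 gain is non-conservative for all graphs, and the rank-2 gain is non-conservative for all graphs of real type. On the directed 3-cycle with unit weights, $\kappa=(3\pm\mathrm i\sqrt3)/2$, and $K_2$ yields consensus exactly when $\mu>1/6$.

### B. Exceptional Input Matrices

Consider the two controllable agents
$$\dot x_1=x_2+u_2,\quad\dot x_2=u_1,\quad\Big(\frac{d^2}{dt^2}+1\Big)^2y=u_1,\tag{11}$$
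$$\dot x_1=x_2+u_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u_1.\tag{12}$$
Agent (11) has order six and $\operatorname{rank}B=\rho_{\mathbb C}=2$. Agent (12) has $\operatorname{rank}B=\rho_{\mathbb R}=2$. Nevertheless, (11) has no non-conservative gain on any graph of complex type, and (12) has none on any graph.

Suppose that $K$ were such a gain. In both cases, (2) requires the coefficient of $g$ in $\det(-A+gBK)$ to vanish. We have $Ae_1=0$ and $b_2=e_1$, so this coefficient is
$$\det[K_{11}b_1+K_{21}e_1,\ -Ae_2,\ \dots,\ -Ae_n].$$
Since $\operatorname{rank}A=n-1$, $e_1\in\operatorname{im}A$, and $b_1\notin\operatorname{im}A$, it is a non-zero multiple of $K_{11}$. Thus $K_{11}=0$, and $\mathbb Re_1$ is invariant under both $A$ and $BK$.

The quotient by this line is a single-input agent with a non-conservative gain. It has a double pole at $\mathrm i$ for (11) and a triple pole at $0$ for (12). Both contradict Theorem 1.

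Hence A2 cannot be dropped from Theorem 2, the analogue of Theorem 2 for real type with $\rho_{\mathbb R}$ is false, and "almost every" cannot be replaced by "every stabilizing" in either part of Theorem 3.

## VIII. Conclusions and Discussions

This article has studied the minimum rank of a static gain that yields consensus for every positive coupling strength. On graphs of complex type, under A1 and A2, the minimum is the largest algebraic multiplicity of an imaginary pole. It is attained by a Riccati gain exactly when the agent has at least that many independent inputs. For generic input matrices with enough columns, the same formula holds without A2, and on graphs of real type the minimum is $\rho_{\mathbb R}$. The rank-1 design of [1] corresponds to multiplicity one.

Several questions remain open. We have not classified the exceptional input matrices in Theorem 3, nor decided whether the gain in Theorem 2 can always be made independent of $N$ without A3. Moreover, the construction uses widely separated gain levels and an exact agent model, so its conditioning and its behavior under model errors deserve further study.
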